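\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\pair}{\mathrm{pair}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{How Many Classes Does Supervised Pre-training Need?\\ Minimax Bounds for Separable Many-Way Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-training dataset of fixed size can hold many classes or many samples per class. An existing upper bound suggests that the best ratio of the two does not depend on the size. We study the minimax form of this question. The downstream task consists of $M$ new classes from the pre-training population, the learner selects one of $2^d$ feature maps into $\R^k$, and one of these maps makes the classes linearly separable. With $K$ classes and $n$ samples per class, we show that every interpolating learner yields features on which the best one-vs-one linear head has expected error
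\[
O\Big(\min\Big\{1,\ \Big(1+\frac MK\Big)\Big(\frac dK+\frac kn\Big)\Big\}\Big).
\]
For $k$ at least polylogarithmic in $K$ and $M$, this is minimax optimal up to constants when $K=O(M)$, and up to one logarithm otherwise. The usual linear probe obeys the same law for $K\ge 2M$. However, for $k\ge5$ and an absolute constant $c>0$, its minimax error is bounded away from zero whenever $K\le cM$, no matter how large $n$ is. For fixed $d$ and a small fixed error, linear probing therefore needs $\Theta(M)$ pre-training classes, while one-vs-one probing needs $\Theta(\sqrt M)$. For a budget of $N$ samples that permits small error, and $k\gtrsim\log^2N$, the minimax-optimal number of classes for linear probing is $M+\sqrt{dN/k}$ up to a factor $O(\log N)$.
\end{abstract}

\section{Introduction}

Whoever collects a supervised pre-training dataset must divide a budget of $N$ samples between inter-class diversity (the number of classes $K$) and intra-class diversity (the number of samples per class $n$). The choice affects how well the learned features transfer \cite{huh,zhang}. Zhang, Wang, Hu, Koh and Ratner \cite{zhang} observed that an intermediate split works best under linear probing. They explained this with an upper bound whose leading terms are $A/\sqrt n+B/\sqrt K$. The bound is minimized at a ratio $K/n$ that is independent of $N$, and they used this invariance to design large datasets from small pilot runs.

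That analysis leaves the optimal design undetermined. The minimizer of an upper bound need not minimize the error, and the benefit of more classes enters the bound through an assumption on transfer coefficients. The number $M$ of downstream classes is also absorbed into the constants. Galanti, Gy\"orgy and Hutter \cite{galanti} avoid a transfer assumption by drawing the downstream classes from the pre-training population. Their bounds contain terms of order $M/\sqrt K$ and $M/\sqrt n$, and so require both diversities to exceed $M^2$.

We prove upper and lower bounds on the trade-off in this sampling model. The learner selects from a family of $2^d$ feature maps into $\R^k$, one of which makes the classes linearly separable. The lower bounds cover every such learner and are worst-case over the family and the population. Our findings are as follows.
\begin{itemize}
\item \textbf{A transfer inequality.} For any learner, even without separability, the linear-probe error on $M\le K/2$ new classes is at most four times the test error on the pre-training classes, plus $4d/K$. No factor of $M$ appears (Theorem~\ref{thm:transfer}).
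\item \textbf{The trade-off.} For one-vs-one heads, the minimax error is $(1+M/K)(d/K+k/n)$, capped at one. This holds for $k$ at least polylogarithmic in $K$ and $M$, up to constants and a logarithm in one of the four terms (Theorem~\ref{thm:law}). The ratio $K/n\asymp d/k$ is then nearly optimal, and it depends on neither $N$ nor $M$.
\item \textbf{A threshold for linear probes.} The usual linear probe satisfies the same bounds when $K\ge2M$. For $k\ge 5$, it has constant minimax error when $K\le cM$, for every $n$ (Theorem~\ref{thm:threshold}). If $k\gtrsim\log^2N$ and the budget permits small error, its optimal number of classes is $M+\sqrt{dN/k}$ up to a logarithm (Corollary~\ref{cor:lin}). The square-root rule of \cite{zhang} thus sets in only at $N\approx M^2k/d$.
\end{itemize}

\section{Motivating Observations}
\label{sec:obs}

\textbf{Evaluation protocol.} In the experiments of \cite{zhang}, the features are frozen and a linear head is fitted to the downstream task. There $K$ ranges from 2 to 1000, and $M$ ranges from 10 to 120 on the six main tasks. Both $K<M$ and $K>M$ occur, so a theory should cover both.

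\textbf{Two opposing effects.} 1) \textbf{A few classes display many pairs.} Suppose a feature map confuses each class with a $1/M$ fraction of the others. This damages an $M$-way task, yet it can already be seen among the $\binom K2$ pre-training pairs when $K\approx\sqrt M$. 2) \textbf{A linear probe couples all classes.} Take two feature vectors that differ only in one coordinate $z$. If a linear probe assigns the lower one to class $i$ and the upper one to class $j$, then the score of $j$ has a larger $z$-coefficient than the score of $i$. So the relation ``lies below'' cannot have a cycle, which is a case of Edelsbrunner's acyclicity theorem \cite{edelsbrunner}. A long cycle defeats a linear probe even if every pair of classes is separable, and it disappears when any one of its classes is left out.

\section{Theoretical Understanding}

We first fix the model and bound the error as a function of both diversities. We then optimize the design and turn to the case in which the optimal ratio changes with the budget.

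\subsection{Setup and notations}

Throughout, $K\ge4$, $M\ge2$ and $n,d,k\ge1$ are integers. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

\textbf{Dataset.} A class is a distribution on a standard Borel space $\mX$, and $\mD$ is a distribution over classes. As in \cite{zhang}, we draw $P_1,\dots,P_K$ independently from $\mD$, and then $n$ independent samples from each $P_i$, labeled $i$. As in \cite{galanti}, the downstream task consists of $M$ further independent classes $Q_1,\dots,Q_M\sim\mD$.

\textbf{Model.} Let $\mH$ be a family of at most $2^d$ measurable maps $h:\mX\to\R^k$. An example is a fixed architecture whose weights occupy $d$ bits. A learner maps the pre-training dataset, possibly at random, to some $\hat h\in\mH$. We consider two kinds of head.
\begin{itemize}
\item A \emph{linear probe} has one affine function $f_i$ on $\R^k$ per class. It is correct on a sample $x$ of class $i$ if $f_i(h(x))>f_j(h(x))$ for all $j\ne i$.
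\item A \emph{pairwise} (one-vs-one) \emph{probe} has one affine function $f_{ij}=-f_{ji}$ per pair. It is correct on a sample $x$ of class $i$ if $f_{ij}(h(x))>0$ for all $j\ne i$.
\end{itemize}

\textbf{Risks.} For $\bullet\in\{\lin,\pair\}$, let $\err^\bullet(h;Q_1,\dots,Q_M)$ be the infimum, over probes of that kind, of the misclassification probability averaged over the classes. The downstream risk is
\[
R^\bullet_M(h)=\E_{Q_1,\dots,Q_M}\,\err^\bullet(h;Q_1,\dots,Q_M).
\]
Taking $f_{ij}=f_i-f_j$ shows that $R^\pair_M\le R^\lin_M$. Both risks are nondecreasing in $M$, since restricting a probe to fewer classes increases the error of none of them.

\begin{assumption}[Separability]
\label{ass:sep}
There is $h^*\in\mH$ such that, for any numbers of classes and of samples per class, almost surely some linear probe on $h^*$ is correct on the whole dataset.
\end{assumption}

A learner \emph{interpolates} if some linear probe on $\hat h$ is correct on all $nK$ pre-training samples. Cross-entropy training that reaches zero training error is an example. The minimax error is
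\[
\mE^\bullet(K,n)=\sup_{\mX,\mH}\ \inf_{\hat h}\ \sup_{\mD}\ \E\,R^\bullet_M(\hat h),
\]
where $\mD$ ranges over the distributions satisfying Assumption~\ref{ass:sep}. The dependence on $M,d,k$ is suppressed.

\subsection{A minimax theory of the diversity trade-off}

Our first result relates new classes to the pre-training classes. It does not need Assumption~\ref{ass:sep}.

\begin{theorem}
\label{thm:transfer}
For any learner, let $\varepsilon_p=\E\err^\lin(\hat h;P_1,\dots,P_K)$. Let $I\le d$ be the mutual information, in bits, between $\hat h$ and $(P_1,\dots,P_K)$. Then
\begin{align*}
\E R^\lin_M(\hat h)&\le4\Big(\varepsilon_p+\frac IK\Big)&&\text{for }M\le K/2,\\
\E R^\pair_M(\hat h)&\le32\Big(1+\frac MK\Big)\Big(\varepsilon_p+\frac IK\Big)&&\text{for every }M.
\end{align*}
\end{theorem}

The quantity $\varepsilon_p$ is at most the expected test error of the pre-trained classifier with its own linear head. The proof, in Appendix~\ref{app:transfer}, constructs about $K/2$ classes that are independent of $\hat h$. On average, all but $I$ of them coincide with pre-training classes.

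\begin{theorem}
\label{thm:law}
Under Assumption~\ref{ass:sep}, every interpolating learner satisfies
\begin{equation}
\label{eq:law}
\E R^\pair_M(\hat h)\le C\Big(1+\frac MK\Big)\Big(\frac dK+\frac kn\Big).
\end{equation}
If $K\ge2M$, the same bound holds for $\E R^\lin_M(\hat h)$. Conversely, $\mE^\lin(K,n)\ge\mE^\pair(K,n)\ge c\min\{1,\Delta\}$ for each of the following values of $\Delta$:
\begin{enumerate}
\item[(a)] $\Delta=d/K+dM/K^2$, for every $k\ge1$;
\item[(b)] $\Delta=Mk/(nK)$, if $k\ge\log_2M+9$;
\item[(c)] $\Delta=k/(n\log(kK))$, if $k\ge C\log^2K$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Reading Theorem~\ref{thm:law}.} The product in \eqref{eq:law} expands to
\[
\frac dK+\frac{dM}{K^2}+\frac{Mk}{nK}+\frac kn .
\]
Each term corresponds to a defect that pre-training can miss: a rare bad class, a rare confusion between two classes, a small overlap with many classes, and a class whose samples look simpler than the class is. Parts (a) and (b) match the first three terms up to constants. When $K=O(M)$, the third term dominates the fourth, so \eqref{eq:law} is then sharp up to constants for $k\ge\log_2M+9$.

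If $n$ is unrestricted, the number of classes needed for a small error $\varepsilon$ with pairwise probes is, for every $k$,
\begin{equation}
\label{eq:Kpair}
K\asymp\frac d\varepsilon+\sqrt{\frac{dM}\varepsilon}.
\end{equation}

\subsection{Balancing the two diversities: an invariant ratio for pairwise probes}

Given a budget $N$, a \emph{design} is a pair $(K,n)$ with $nK\le N$. Put
\[
\varepsilon_N=\sqrt{\frac{dk}N}+\frac{Mk}N .
\]

\begin{corollary}
\label{cor:pair}
Suppose $k\ge C\log^2N$ and $\varepsilon_N\le1$. Every design has
\[
\mE^\pair(K,n)\ge c\Big(\sqrt{\frac{dk}{N\log N}}+\frac{Mk}N\Big).
\]
The design $K=\lceil4\sqrt{dN/k}\,\rceil$, $n=\lfloor N/K\rfloor$ has $\mE^\pair(K,n)\le C\varepsilon_N$.
\end{corollary}

\begin{proof}
We have $K,M,k\le N$, so all three lower bounds apply. Use $1/n\ge K/N$ and the inequality $d/K+kK/(N\log N)\ge2\sqrt{dk/(N\log N)}$. The stated design has $4\le K\le N$, because $1\le\sqrt{dN/k}\le N/k$. It satisfies $d/K+k/n\le C\sqrt{dk/N}$ and $(M/K)\sqrt{dk/N}\le Mk/N$. Now apply \eqref{eq:law}.
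\end{proof}

This design has $K/n\asymp d/k$. So one ratio is optimal within a factor $O(\sqrt{\log N})$ for all budgets and all downstream sizes in this range.

\subsection{When the ratio is not invariant: a contrasting case}

For linear probes, Theorem~\ref{thm:law} assumes $K\ge2M$. A condition of this order is necessary for every learner.

\begin{theorem}
\label{thm:threshold}
There is an absolute constant $c>0$ such that, if $k\ge5$ and $K\le cM$, then $\mE^\lin(K,n)\ge c$ for every $n$. This holds with $|\mH|=2$, even if the learner is given the distributions $P_1,\dots,P_K$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Together with Theorem~\ref{thm:law}, it shows that for $k\ge5$ and unrestricted $n$, the number of classes needed for a small linear-probe error $\varepsilon$ is
\begin{equation}
\label{eq:Klin}
K\asymp\frac d\varepsilon+M .
\end{equation}

\textbf{Discussion.} The gap between \eqref{eq:Kpair} and \eqref{eq:Klin} is not an approximation error, since $\mH$ contains a map on which linear probes succeed. The difficulty is to identify that map. In our construction, the classes are the edges of a directed graph. One map arranges them acyclically, and the other creates many long cycles of the kind described in Section~\ref{sec:obs}. A small constant fraction of the edges has almost the same distribution in both cases.

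\section{Application: Predicting the Number of Pre-training Classes}

We now return to linear probing under a budget. Let
\[
K_N=M+\sqrt{dN/k},\qquad\text{so that}\qquad\varepsilon_N=kK_N/N .
\]

\begin{corollary}
\label{cor:lin}
Suppose $k\ge C\log^2N$ and $\varepsilon_N\le c$. The design $K=\lceil2K_N\rceil$, $n=\lfloor N/K\rfloor$ has $\mE^\lin(K,n)\le C\varepsilon_N$. Every design that minimizes $\mE^\lin$ satisfies
\[
cK_N\le K\le CK_N\log N .
\]
\end{corollary}

\begin{proof}
The stated design has $2M\le K\le N$ and $d/K+k/n\le C\varepsilon_N$, so Theorem~\ref{thm:law} gives the first claim. A minimizing design therefore has error at most $C\varepsilon_N$. For small $\varepsilon_N$, this is below the constants in our lower bounds. Theorem~\ref{thm:threshold} and parts (a) and (c) of Theorem~\ref{thm:law} then give
\[
K>cM,\qquad \frac dK\le C\varepsilon_N,\qquad\frac{kK}{N\log N}\le C\varepsilon_N .
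\]
The third inequality is the upper bound on $K$. The lower bound follows from the first if $M\ge\sqrt{dN/k}$, and from the second otherwise.
\end{proof}

\textbf{Extrapolating from a pilot run.} Corollary~\ref{cor:lin} has two regimes, which we describe up to logarithms. For $N\ge M^2k/d$, the optimal $K$ grows like $\sqrt N$, as \cite{zhang} predicts. For $N\le M^2k/d$, it stays at $M$, and the optimal ratio $K/n$ falls like $1/N$. Within this second regime, rescaling the optimum for a pilot budget $N_0$ by $\sqrt{N/N_0}$ overshoots by that whole factor. In the minimax sense, a pilot should be large enough for its best $K$ to lie well above $M$.

\section{Related Work}

The question and the two-step sampling process come from \cite{zhang}, which bounds the cross-entropy risk on a fixed downstream task under a transfer assumption. Related conditions appear in \cite{du,zhao}. The closest sampling model is that of \cite{galanti}. That work treats norm-bounded networks and few-shot nearest-mean heads, so its guarantees are not special cases of ours. Our bounds concern the best linear or pairwise head and come with lower bounds.

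In meta-learning, the sampled units are whole tasks \cite{baxter,maurer}. For realizable binary tasks, \cite{aliakbarpour,alon} study how many tasks and samples per task are needed. Here the sampled units are classes, and one downstream task couples $M$ of them. This coupling produces the terms involving $M$ and the threshold in Theorem~\ref{thm:threshold}. Accuracy on more classes than were observed is studied in \cite{zheng,slavutsky} for classifiers that score each class separately, which excludes jointly fitted probes. Linear and one-vs-one classifiers on a fixed label set are compared in \cite{daniely}, and supervised contrastive learning on a fixed label set is analyzed in \cite{hieu}.

Our proofs borrow several ideas. Theorem~\ref{thm:transfer} is an information-based generalization bound in the spirit of \cite{xu}, and it uses a thinned version of Marton's sequential coupling \cite{marton}. The within-class bound adapts stable compression \cite{bousquet} to stratified samples. Part (c) of Theorem~\ref{thm:law} uses moment matching for support size \cite{wu}, which was connected to testing halfspaces in \cite{blais}. For Theorem~\ref{thm:threshold}, hiding cycles by comparison with a layered graph goes back to Bender and Ron \cite{bender}, and matching subgraph counts is used for sampled graphs in \cite{klusowski}. We combine these ideas with a cluster expansion to reach a constant sampling rate.

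\section{Conclusion}

For separable pre-training over a finite family of feature maps of at least polylogarithmic dimension, we determined the minimax trade-off between classes and samples for pairwise probes, up to one logarithm. An invariant class-to-sample ratio is nearly optimal for them. Linear probes follow the same law once $K\ge2M$, but they have constant worst-case error when $K\le cM$. The right design therefore depends on the size of the downstream task and on the head that will be used.

\appendix
\section{Appendix}

\subsection{Limitations}

The lower bounds are worst-case and apply to learners that return a member of $\mH$. They do not cover enlarging the features or fine-tuning them downstream, and they do not predict the optimum for a particular dataset. Assumption~\ref{ass:sep} imposes no margin, and our hard instances use this freedom. The risks refer to the best downstream probe, so the cost of fitting it from finite data is not included. When $K\gg M$, we do not know whether the logarithm in Theorem~\ref{thm:law}(c) can be removed. We have not optimized the constants, and the one in Theorem~\ref{thm:threshold} is very small.

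\subsection{Proofs of Theoretical Results}

\subsubsection{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

For a list $A$ of classes, let $T_h(A)=|A|\err^\lin(h;A)$, with $T_h(A)=0$ if $|A|\le1$. Removing a class cannot increase $T_h$. Adding a class increases $T_h$ by at most one: give the new class the score $f_1-1$, which spoils no correct prediction.

\textbf{Step I. Couple the pre-training classes with fresh classes.} Since $I<\infty$, the law of $P_i$ given $(\hat h,P_1,\dots,P_{i-1})$ has a density $r_i$ with respect to $\mD$. Let $\psi(r)=r\ln r-r+1\ge0$. The classes are independent, so the chain rule gives
\[
\sum_{i=1}^K\E\int\psi(r_i)\,\mathrm d\mD=I\ln2 .
\]
The function $\psi$ is convex and $\psi'(1/2)=-\ln2$. Hence $\psi(r)\ge(1/2-r)_+\ln2$, and
\begin{equation}
\label{eq:deficit}
\sum_{i=1}^K\E\int(1/2-r_i)_+\,\mathrm d\mD\le I .
\end{equation}

We generate $(\hat h,P_1,\dots,P_K)$ in a new order. First draw $\hat h$ from its marginal law. Independently, draw fair bits $B_1,\dots,B_K$ and classes $P_1',\dots,P_K'\sim\mD$. Then, for $i=1,\dots,K$:
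\begin{itemize}
\item if $B_i=1$, \emph{accept} with probability $\min\{1,2r_i(P_i')\}$, and on acceptance set $P_i=P_i'$;
\item if $B_i=0$ or there is no acceptance, draw $P_i$ from the density proportional to $(r_i-1/2)_+$.
\end{itemize}
Given $\hat h$ and the earlier rounds, $P_i$ has density $\min\{1/2,r_i\}+(r_i-1/2)_+=r_i$. So the joint law of $(\hat h,P_1,\dots,P_K)$ is the original one. The conditional probability that $B_i=1$ without acceptance is $\int(1/2-r_i)_+\mathrm d\mD$. By \eqref{eq:deficit}, the number $F$ of such rounds satisfies $\E F\le I$.

\textbf{Step II. Bound the linear risk.} Let $A=(P_i':B_i=1)$. Deleting $F$ entries of $A$ leaves a sublist of $(P_1,\dots,P_K)$. Therefore
\[
\E T_{\hat h}(A)\le K\varepsilon_p+I .
\]
Given $\hat h$ and the bits, $A$ consists of independent draws from $\mD$. Also, $|A|\ge K/2$ with probability at least $1/2$, independently of $\hat h$. For $M\le K/2$, monotonicity of the risk gives $\E T_{\hat h}(A)\ge(K/4)\,\E R_M^\lin(\hat h)$. This proves the first inequality, and the second when $M\le K/2$.

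\textbf{Step III. Bound the pairwise risk.} Let $M>K/2$ and $b=\lfloor K/4\rfloor\ge K/8$. Split the downstream classes into $q=\lceil M/b\rceil\ge3$ nonempty groups of size at most $b$. For every two groups, take a linear probe on their union that is arbitrarily close to optimal. Define $f_{ij}$ as the difference of the scores of $i$ and $j$ in the probe for their two groups. For classes in the same group, use one fixed probe involving that group.

A sample is classified correctly whenever all $q-1$ probes involving its group classify it correctly. The sizes of all the unions sum to $(q-1)M$, and each is at most $2b$. Thus, for every $h$,
\[
R_M^\pair(h)\le(q-1)R^\lin_{2b}(h)\le\frac{8M}KR^\lin_{2b}(h).
\]
Since $2b\le K/2$, Step II completes the proof. \qed

\subsubsection{Proof of the upper bounds in Theorem~\ref{thm:law}}
\label{app:upper}

Write $N=nK$. By Theorem~\ref{thm:transfer}, it suffices to show that $\varepsilon_p\le6(d/N+(k+2)/n)$. Condition on the classes and fix $h$. Put $e_h=\err^\lin(h;P_1,\dots,P_K)$ and $s=(k+1)K$. Let $S_h$ be the event that some linear probe on $h$ is correct on the whole dataset.

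\textbf{Step I. Compress the probe.} For a subsample $U$, let $f^U\in\R^s$ be the probe of least Euclidean norm with $f_i(h(x))-f_j(h(x))\ge1$ for all $(x,i)\in U$ and $j\ne i$, if one exists. On $S_h$, it exists for the full dataset. By the optimality conditions, that probe is a nonnegative combination of active constraint vectors. By Carath\'eodory's theorem for cones, at most $s$ of them suffice. So there are at most $s$ samples such that every $U$ containing them yields the same probe.

Choose $U$ by an independent fair coin for each sample. Let $S_h'$ be the event that $f^U$ exists and is correct on every sample outside $U$. We have shown that $\Pr(S_h')\ge2^{-s}\Pr(S_h)$.

\textbf{Step II. Test on the remaining samples.} Let $n_i$ be the number of samples of class $i$ outside $U$, and let $a=\#\{i:n_i<n/4\}$. Condition on the coins and on the samples in $U$. If $f^U$ exists, its class errors $e_1,\dots,e_K\in[0,1]$ sum to at least $Ke_h$. The conditional probability of $S_h'$ is then at most
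\[
\exp\Big(-\sum_in_ie_i\Big)\le\exp\Big(-\frac n8(Ke_h-a)\Big).
\]
Hoeffding's inequality gives $\Pr(n_i<n/4)\le\exp(-n/8)$. The $n_i$ are independent, so $\E\exp(na/8)\le2^K$. Together with Step I,
\[
\Pr(S_h)\exp(Ne_h/8)\le2^{s+K}.
\]

\textbf{Step III. Sum over $\mH$.} An interpolating learner returns an $h$ for which $S_h$ holds. Hence $\E\exp(Ne_{\hat h}/8)\le2^{d+s+K}$. Jensen's inequality gives $\E e_{\hat h}\le8\ln2\,(d+s+K)/N$. Averaging over the classes finishes the proof. \qed

\subsubsection{Proof of the lower bounds in Theorem~\ref{thm:law}}
\label{app:lower}

Unused feature coordinates are set to zero. Many classes below carry a \emph{tag} $\xi$, drawn uniformly from $[0,1]$, so tags are almost surely distinct. The scores $u\mapsto2\xi u-\xi^2=u^2-(u-\xi)^2$ are affine, and they assign each tag to its own class. In particular, distinct point masses on a line are separable.

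\textbf{Step I. The term $d/K$.} Let $\mX$ be the disjoint union of $[0,1]$ and $[d]\times\{0,1\}\times[0,1]\times\{-1,2\}$. For $\theta\in\{0,1\}^d$, put
\[
h_\theta(\xi)=\xi,\qquad h_\theta(b,\sigma,\xi,v)=\begin{cases}\xi&\text{if }\sigma=\theta_b,\\ v&\text{otherwise.}\end{cases}
\]
Let $p=1/(2\max\{K,d\})$. Under $\mD_\theta$, for each $b\in[d]$ a class has \emph{type $b$} with probability $p$. It is then uniform on the two points $(b,\theta_b,\xi,v)$, $v\in\{-1,2\}$. With the remaining probability, at least $1/2$, it is the point mass at $\xi$. The map $h_\theta$ satisfies Assumption~\ref{ass:sep}.

Draw $\theta$ uniformly and write $\hat h=h_{\hat\theta}$. Type $b$ is absent from pre-training with probability at least $1-Kp\ge1/2$, and then the data are independent of $\theta_b$. So $\hat\theta$ has at least $d/4$ wrong bits in expectation. If bit $b$ is wrong, a class of type $b$ is mapped to the uniform distribution on $\{-1,2\}$. Against a point mass in $[0,1]$, every affine rule then has average error at least $1/4$. Hence
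\[
\E R^\pair_M(\hat h)\ge\E R^\pair_2(\hat h)\ge\frac d4\cdot2p\cdot\frac12\cdot\frac14=\frac1{32}\min\Big\{1,\frac dK\Big\}.
\]

\textbf{Step II. The term $dM/K^2$.} By Step I, we may assume $d<K\le M$. Let $J=\lfloor\min\{M/d,M^2/K^2\}\rfloor\ge1$. Take $\mX=[d]\times[0,1]^2$ and $h_\theta(b,y_0,y_1)=y_{\theta_b}$. Draw $\theta$ uniformly, and for each $b$ draw $J$ hidden atoms uniformly from $[0,1]$.

A class is a point mass at $(b,y_0,y_1)$, with $b$ and $y_{\theta_b}$ uniform and independent. Independently of $y_{\theta_b}$, the coordinate $y_{1-\theta_b}$ equals each atom of block $b$ with probability $d/M$, and is uniform otherwise. Thus each atom has overall probability $1/M$. Again $h_\theta$ satisfies Assumption~\ref{ass:sep}.

Some atom of block $b$ is drawn twice in pre-training with probability at most $J\binom K2/M^2\le1/2$. This event is independent of $\theta$. Outside it, both coordinates of all observed classes in block $b$ are independent uniforms, whatever $\theta_b$ is. So each bit is wrong with probability at least $1/4$.

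A downstream class on an atom shares it with another class with probability $1-(1-1/M)^{M-1}\ge1/2$. If the bit of that block is wrong, all classes on the atom have the same feature, and at most one is classified correctly. So at least half of the classes that share such atoms are misclassified. Therefore
\[
\E R^\pair_M(\hat h)\ge\frac d4\cdot\frac JM\cdot\frac14\ge\frac1{32}\min\Big\{1,\frac{dM}{K^2}\Big\}.
\]
This proves (a). The remaining constructions use only two feature maps.

\begin{lemma}
\label{lem:two}
Let $\mD_+$ and $\mD_-$ be possibly random distributions over classes on $\R^k$. Suppose that, almost surely, the identity map satisfies Assumption~\ref{ass:sep} under $\mD_+$ and has $R_M^\bullet\ge\beta$ under $\mD_-$. Suppose also that the two laws of the pre-training dataset, averaged over $\mD_\pm$, are within total variation $1/4$. Then $\mE^\bullet(K,n)\ge\beta/4$.
\end{lemma}

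\begin{proof}
Let $\mX=\R^k\times\R^k$, and let $\mH$ consist of the two projections. Draw $\mD_+$, $\mD_-$ and a fair bit $\theta$ independently. A class is the product of a $\mD_+$-class in position $\theta$ and an independent $\mD_-$-class in the other position. The data consist of two independent datasets, and flipping $\theta$ swaps them. Their joint law thus changes by at most $1/2$ in total variation. Every learner selects the $\mD_-$ position with probability at least $1/4$.
\end{proof}

\textbf{Step III. The term $Mk/(nK)$.} Put $m=k-4\ge k/2$ and $\eta=\min\{1,Mm/(6nK)\}$. Draw $\omega_1,\dots,\omega_M$ independently and uniformly from the unit sphere of $\R^m$, and fix $\delta\ge0$. Features have the form $(u,v,j,j^2,y)$ with $y\in\R^m$. A class with tag $\xi$ is a host or a guest, with probability $1/2$ each.
\begin{itemize}
\item A \emph{host} has a uniformly chosen site $j\in[M]$. It is uniform on the two points $(u,\xi,j,j^2,0)$, $u\in\{-1,2\}$.
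\item A sample from a \emph{guest} equals $(\xi,0,0,0,0)$ with probability $1-\eta$. Otherwise it is a \emph{visit} $(\xi,v,j,j^2,y)$. Here $j\in[M]$ and $v\in\{-1,2\}$ are uniform, and $y$ is $\delta\omega_j$ plus a standard Gaussian vector in $\omega_j^\perp$.
\end{itemize}
Let $\mD_-$ use $\delta=0$, and let $\mD_+$ use a small $\delta>0$.

\emph{Separability under $\mD_+$.} Give a guest the score $2\xi u-\xi^2$. Give a host at site $j_0$ the score
\[
2\xi v-\xi^2+A\big(\delta/2-\langle\omega_{j_0},y\rangle\big)-A'(j-j_0)^2,
\]
which is affine in the features. Given a finite dataset, take $A$ large and then $A'$ larger still. The hosts at $j_0$ then have very large scores on host samples at $j_0$, and very negative scores on all other samples. The tags decide among these hosts, and also among the guests.

\emph{Error under $\mD_-$.} Choose one host at each occupied site. Its error is either zero or at least $1/2$. Suppose the host at $j$, with tag $\xi'$, has error zero. Let $f$ be the pairwise function that should be positive on a guest with tag $\xi$ and negative on this host. Then $f<0$ at both host points, and hence at $(\xi,\xi',j,j^2,0)$. So $f<0$ at $(\xi,v,j,j^2,0)$ for some $v\in\{-1,2\}$. Since $y$ is symmetric, at least a quarter of this guest's visits to $j$ are misclassified.

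Let $n_g$ be the number of guests and $n_o$ the number of occupied sites. The class errors sum to at least $n_o\min\{1/2,n_g\eta/(4M)\}=n_on_g\eta/(4M)$. Moreover,
\[
\E[n_on_g]=\frac{M^2}2\Big(1-\Big(1-\frac1{2M}\Big)^{M-1}\Big)\ge\frac{M^2}{10}.
\]
So $R_M^\pair\ge\eta/40$ for every choice of the $\omega_j$.

\emph{Indistinguishability.} Everything except the vectors $y$ has the same law in both cases. Some site receives $m$ or more visits with probability at most
\[
M\frac{(nK\eta/M)^m}{m!}\le M(e/6)^m\le M2^{-m}\le\frac1{32}.
\]
Consider a site with $\ell\le m-1$ visits. Averaged over $\omega_j$, the law of $(y_1,\dots,y_\ell)$ is invariant under the orthogonal group. So it is obtained from the Gram matrix by a randomization that does not depend on $\delta$. The Gram matrix is $W+\delta^2\mathbf 1\mathbf 1^\top$, where $W$ is an $\ell\times\ell$ Wishart matrix with $m-1\ge\ell$ degrees of freedom. Such a $W$ has a density on the symmetric matrices, and translation is continuous in $L^1$. The distance between the two laws at this site therefore tends to zero with $\delta$.

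Given the visit pattern, the sites are independent. For small $\delta$, the datasets are thus within total variation $1/4$. Lemma~\ref{lem:two} proves (b).

\textbf{Step IV. The term $k/(n\log(kK))$.} We need a moment-matching pair of the kind used in \cite{wu}, and give an explicit one.

\begin{lemma}
\label{lem:moments}
There is an absolute constant $\rho\in(0,1)$ with the following property. For every integer $L\ge2$, there are random variables $W^0,W^1$ with values in $\{0\}\cup[1,L^2]$ and means at most one, such that $\Pr(W^1>0)-\Pr(W^0>0)=\rho$. Moreover, for $0\le\sigma\le1/(11L)$, the Poisson mixtures $\Poi(\sigma W^0)$ and $\Poi(\sigma W^1)$ are within total variation $2^{-L}$.
\end{lemma}

\begin{proof}
On the nodes $\{2,3\}\cup\{1,4,\dots,L^2\}$, let $w_x=\prod_{y\ne x}y/(y-x)$. Lagrange interpolation at zero gives $\sum_xw_x=1$ and $\sum_xw_xx^i=0$ for $1\le i\le L$. Direct computation gives
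\[
|w_{j^2}|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.
\]
The weights $w_2=3\prod_{j\le L}j^2/(j^2-2)$ and $w_3=-2\prod_{j\le L}j^2/(j^2-3)$ are bounded in $L$. Hence $\sum_x|w_x|x\le1/\rho$ for an absolute $\rho\in(0,1)$. Let $W^1=x$ with probability $\rho\max\{w_x,0\}$, and let $W^0=x$ with probability $\rho\max\{-w_x,0\}$. Put the remaining mass of each at zero. This gives the first claims, and the first $L$ moments agree.

As a measure, $\Poi(\lambda)=\sum_i\lambda^i(\delta_1-\delta_0)^{*i}/i!$, where $\delta_x$ is a point mass and $*$ is convolution. So the $\ell^1$ distance of the mixtures is at most $\sum_{i>L}(2\sigma L^2)^i/i!\le\sum_{i>L}(2e/11)^i\le2^{-L}$.
\end{proof}

Set $J=\lfloor k/2\rfloor-1$, $L=\lceil\log_2(4K(J+3))\rceil$ and $\pi=\Pr(W^0>0)\le1-\rho$. Set also
\[
r=\lceil(\pi+\rho/8)J\rceil+1,\qquad\eta=\min\Big\{1,\frac J{22L(n+L)}\Big\}.
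\]
If $k\ge C\log^2K$ with $C$ large, then $J\ge\max\{L^2,32L/\rho^2\}$. It follows that $r\le J$ and $\eta\ge c\min\{1,k/(n\log(kK))\}$.

Let $\phi(t)=(t,\dots,t^{2r})$. Features have the form $(u,v,\phi(t))$, of dimension $2r+2\le k$. A class with tag $\xi$ is again a host or a guest with equal probability.
\begin{itemize}
\item A host sample is $(u,\xi,\phi(t))$, with $u\in\{-1,2\}$ and $t\in[0,1]$ uniform.
\item Each guest has its own independent weights $W_1,\dots,W_J$. A guest sample is $(\xi,v,\phi(a/J))$, with $v\in\{-1,2\}$ uniform. The site $a\in\{0,\dots,J\}$ has probabilities proportional to $(1,\eta W_1/J,\dots,\eta W_J/J)$.
\end{itemize}
Under $\mD_-$, the weights are independent copies of $W^1$. Under $\mD_+$, they are independent copies of $W^0$, conditioned on at most $r-1$ being nonzero. By Hoeffding's inequality, this conditioning removes probability at most $e^{-\rho^2J/32}\le2^{-L}$.

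\emph{Separability under $\mD_+$.} For each guest, let $p(t)=\prod_a(t-a/J)^2$, with the product over its at most $r$ sites. Give it the score $2\xi u-\xi^2+A(\delta-p(t))$, and give each host the score $2\xi v-\xi^2$. In a finite dataset, all these polynomials are almost surely positive on all host samples. Take $\delta>0$ below these values and $A$ large. Then hosts beat guests on host samples, and the tags decide among the hosts. On a guest's samples, its own polynomial vanishes and the others are nonnegative. So it beats the other guests by its tag, and the hosts by the term $A\delta$.

\emph{Error under $\mD_-$.} By the Hoeffding and Markov inequalities, with probability at least $1/2$ a guest has $\sum_aW_a\le10J$ and at least $(\pi+7\rho/8)J\ge r+1+\rho J/2$ nonzero weights. Pair such a guest, with tag $\xi$, with a host with tag $\xi'$. Let $f$ be an affine function meant to be positive on the guest, and put $q(t)=f(\xi,\xi',\phi(t))$.

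If $q(t)>0$, one of the two host points at $t$ is misclassified. If $q(a/J)\le0$, one of the two guest points at site $a$ is misclassified. Since $\deg q\le2r$, the set $\{t\in[0,1]:q(t)>0\}$ is a union of at most $r+1$ intervals. If its length exceeds $\rho/4$, the host has error at least $\rho/8$. Otherwise it contains at most $r+1+\rho J/4$ sites. It then misses at least $\rho J/4$ sites of probability at least $\eta/(11J)$ each, so the guest has error at least $\rho\eta/88$. Hence $R^\pair_M\ge R^\pair_2\ge c\eta$.

\emph{Indistinguishability.} Put $\tau=2(n+L)$. For one guest, draw $\Poi(\tau)$ copies of site $0$ and $\Poi(\tau\eta W_a/J)$ copies of each site $a\ge1$, independently. There are fewer than $n$ copies in total with probability at most $2^ne^{-\tau/2}\le2^{-L}$. Otherwise, $n$ of them, chosen and ordered at random, have the law of the guest's sampled sites.

Since $\tau\eta/J\le1/(11L)$, Lemma~\ref{lem:moments} applies to each of the $J$ independent counts. Allowing for the two simulations and the conditioning, the laws of one guest's samples differ by at most $(J+3)2^{-L}$. So the datasets differ by at most $K(J+3)2^{-L}\le1/4$. Lemma~\ref{lem:two} proves (c). \qed

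\subsubsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

We use two published results.

\emph{Ramanujan graphs} \cite{lps}. For every large prime $q\equiv1\pmod4$, there is a connected $6$-regular graph whose number of vertices $V$ is $q(q^2-1)$ or $q(q^2-1)/2$. Its girth is at least $\frac23\log_5V$, and its second largest eigenvalue is at most $2\sqrt5$. In particular, every set $S$ of at most $V/2$ vertices has at least $(3-\sqrt5)|S|\ge\frac34|S|$ boundary edges.

\emph{Cluster expansion} (\cite{kp}; see \cite[Chapter 5]{fv}). Take a finite set of objects, called polymers, with a symmetric and reflexive incompatibility relation $\nsim$. Let $Z(w)$ be the sum of $\prod_\gamma w(\gamma)$ over all sets of pairwise compatible polymers. As a formal power series,
\begin{equation}
\label{eq:cluster}
\log Z(w)=\sum_\Gamma\varphi(\Gamma)\prod_{\gamma\in\Gamma}w(\gamma).
\end{equation}
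Here $\Gamma$ ranges over \emph{clusters}, the finite sequences of polymers with a connected incompatibility graph, and $\varphi(\Gamma)$ depends only on that graph. Suppose that positive functions $x,a$ satisfy $\sum_{\gamma'\nsim\gamma}x(\gamma')e^{a(\gamma')}\le a(\gamma)$ for all $\gamma$. Then
\begin{equation}
\label{eq:kp}
\sum_\Gamma|\varphi(\Gamma)|\prod_{\gamma\in\Gamma}x(\gamma)\le\sum_\gamma x(\gamma)e^{a(\gamma)}.
\end{equation}

Since $4\le K\le cM$, taking $c$ small lets us assume that $M$ is large. Below, connectivity, paths and girth ignore the directions of edges.

\textbf{Step I. Construct two graphs with the same small subgraphs.} By the prime number theorem for progressions, one of the graphs above has $M^{1/3}\le V\le M^{1/2}$. Its girth exceeds $g=\lceil(\ln M)/10\rceil$. Orient it along an Euler circuit, and call the result $G$. Every cut of $G$ has equally many edges in each direction. An acyclic subgraph omits all edges that enter the first $\lfloor V/2\rfloor$ vertices of its topological order from outside. Therefore
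\begin{equation}
\label{eq:fas}
\text{every acyclic subgraph of $G$ omits at least $V/6$ of its $3V$ edges.}
\end{equation}

Let $G[Q]$ be the layered graph with vertices $(j,\ell)$, for $j\in G$ and $0\le\ell\le Q$. It has an edge $(j,\ell-1)\to(j',\ell)$ whenever $j\to j'$ is an edge of $G$. Put $Q=\lfloor M/(24V)\rfloor\ge g$, and let
\[
G_+=G[2Q],\qquad G_-=G[Q]\ \sqcup\ (Q\text{ disjoint copies of }G).
\]
Both graphs have degree at most six, at most $M$ vertices, and $m=6QV\in[M/5,M/4]$ edges.

We claim that they have the same number of connected edge sets of each directed isomorphism type with at most $g$ edges. The projection $G[Q]\to G$ sends distinct edges at a vertex to distinct edges. So it sends a path of length at most $g$ to a non-backtracking walk, whose endpoints are distinct by the girth bound. Hence each connected set of at most $g$ edges projects isomorphically onto a tree in $G$.

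Conversely, such a tree has a height function that increases by one along each edge, unique up to a shift. If its largest and smallest heights differ by $s\le g$, it has exactly $Q+1-s$ lifts to $G[Q]$. It thus contributes $2Q+1-s$ edge sets to $G_+$ and $(Q+1-s)+Q$ to $G_-$. This proves the claim.

\textbf{Step II. Turn edges into classes.} Give each vertex $j$ of $G_\pm$ an independent uniform label $t_j\in[0,1]$. Let $\phi(t)=(t,t^2,t^3,t^4)$. To draw a class from $\mD_\pm$, pick a uniform edge $j\to j'$ of $G_\pm$ and a uniform tag $\xi\in[0,1]$. The class is uniform on the two points
\[
(2+\xi,\ \phi(t_j))\qquad\text{and}\qquad(\xi,\ \phi(t_{j'}))
\]
of $\R^5$. Call the first coordinate $z$.

\emph{Separability under $\mD_+$.} Take finitely many classes. For an endpoint $j$ of the edge of class $i$, let $z_{ij}$ be the first coordinate of the point of class $i$ at $j$. If the edge $j\to j'$ of class $i$ ends in layer $\ell$, give the class the score
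\[
f_i=(2\ell+\xi_i)z+b_i(t)-A(t-t_j)^2(t-t_{j'})^2.
\]
Here $b_i$ is the affine function with $b_i(t_j)=-z_{ij}^2/2$ and $b_i(t_{j'})=-z_{ij'}^2/2$. This score is affine in the features.

For large $A$, only the classes incident to a vertex compete at that vertex. At a vertex $j$ in layer $\ell$, every incident class, entering or leaving, has $z$-coefficient $2\ell+z_{ij}$. Its score there equals
\[
2\ell z+\tfrac12z^2-\tfrac12(z-z_{ij})^2.
\]
The values $z_{ij}$ are almost surely distinct, so every point is classified correctly.

\emph{Error under $\mD_-$.} Fix a linear probe on the $M$ downstream classes. Call a class \emph{perfect} if both of its points are classified correctly. Suppose that perfect classes $i$ and $i'$ enter and leave a vertex $j$, respectively. Then $f_{i'}-f_i$ is negative at $(\xi_i,\phi(t_j))$ and positive at $(2+\xi_{i'},\phi(t_j))$. So $f_{i'}$ has a larger $z$-coefficient than $f_i$. The edges that carry a perfect class therefore form an acyclic subgraph.

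By \eqref{eq:fas}, at least $QV/6=m/36$ edges in the $Q$ copies of $G$ carry no perfect class. These copies have $m/2$ edges. In expectation, at most $e^{-M/m}m/2\le m/100$ of them carry no downstream class at all. Every class that is not perfect has error at least $1/2$. Hence
\[
R^\lin_M\ge\frac1{2M}\Big(\frac m{36}-\frac m{100}\Big)\ge\frac1{600}.
\]

\textbf{Step III. Show that a constant fraction of the edges cannot tell the graphs apart.} Put $x_0=1/600$, and define $\tau>0$ by $e^\tau-1=e^{-20}x_0$. Sample each edge of $G_\pm$ an independent $\Poi(\tau)$ number of times, and discard isolated vertices. We compare the laws of the isomorphism type of the resulting directed multigraph.

Introduce a commuting variable $X_T$ for each isomorphism type $T$ of connected directed multigraph. Encode a multigraph by the product of the variables of its components. The two laws then become power series $F_\pm$ with nonnegative coefficients summing to one. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. The series of finite norm form a commutative Banach algebra, and the total variation distance is $\frac12\|F_+-F_-\|$.

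Let the polymers be the nonempty connected edge sets of $G_\pm$, incompatible when they share a vertex. Set
\[
w(\gamma)=\sum_{\mu:\gamma\to\{1,2,\dots\}}X_{[\gamma,\mu]}\prod_{y\in\gamma}\frac{\tau^{\mu(y)}}{\mu(y)!},
\]
where $[\gamma,\mu]$ is the type of $\gamma$ with multiplicities $\mu$. Splitting a sample into components shows that
\[
F_\pm=e^{-\tau m}Z_\pm(w),\qquad\text{and}\qquad\|w(\gamma)\|=(e^{-20}x_0)^{|\gamma|}.
\]

Apply \eqref{eq:kp} with $x(\gamma)=x_0^{|\gamma|}$, and with $a(\gamma)\le2|\gamma|$ the number of vertices of $\gamma$. A polymer with $s$ edges is traced by a closed walk of length $2s$ from any of its vertices. So at most $36^s$ such polymers contain a given vertex $j$, and
\[
\sum_{\gamma\ni j}x(\gamma)e^{a(\gamma)}\le\sum_{s\ge1}(36e^2x_0)^s\le1 .
\]
Summing over the vertices of a polymer verifies the hypothesis of \eqref{eq:kp}. Summing over all vertices bounds its right side by $M$. Thus the series in \eqref{eq:cluster} converges absolutely in our algebra, and its exponential is $Z_\pm(w)$. Moreover, the clusters with $\sum_{\gamma\in\Gamma}|\gamma|>g$ contribute norm at most $Me^{-20g}\le1/M$.

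Group the other clusters by the union of their polymers, which is a connected set of at most $g$ edges. The contribution of each group depends only on the directed isomorphism type of this union. By Step I, these contributions have the same sum for $G_+$ and $G_-$. Therefore $F_+=F_-\exp(Y)$ with $\|Y\|\le2/M$, and
\[
\|F_+-F_-\|\le e^{2/M}-1 .
\]

\textbf{Step IV. Conclude.} Let $K\le\tau M/10$. The number of sampled edges is Poisson with mean $\tau m\ge\tau M/5$. So it is at least $K$ with probability tending to one as $M\to\infty$.

Given only the type of the sampled multigraph, label its vertices independently and uniformly, select $K$ of its edges in random order, and attach uniform tags. This procedure is the same for both graphs. When there are enough edges, its output has the law of $K$ classes from $\mD_\pm$, averaged over the vertex labels. For large $M$, the two laws of $(P_1,\dots,P_K)$ are therefore within total variation $1/4$. The same then holds for the datasets, for every $n$.

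Lemma~\ref{lem:two} gives $\mE^\lin(K,n)\ge1/2400$. Its proof applies unchanged when the learner observes the classes themselves. \qed

\end{document}
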